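\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbc}{\mathbb{C}}
\newcommand{\bbf}{\mathbb{F}}
\newcommand{\bbz}{\mathbb{Z}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\loc}{\mathrm{loc}}

\begin{document}

\title{\bf Exact limit laws for uniqueness of\\ rank one tensor completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.5cm}

\noindent
{\bf Abstract.}
A rank one completion of a tensor can be locally unique without being unique over the real numbers, and unique over the real numbers without being unique over the complex numbers. We find the asymptotic probability of each of these three properties for uniformly sampled entries. The formulas hold for every order, every format and every sample size, and they show the effect of a single additional observation. We also find the limit laws of the numbers of real and complex solutions. It follows that, outside a window of bounded width at the parameter count, uniqueness over either field is decided for almost all patterns by a linear time test. Inside the window the three properties differ with explicit probabilities.

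\section{Introduction}
\label{sec:intr}

Matrix completion asks for a low rank matrix with prescribed values at some positions (e.g., \cite{CR,KTT}), and tensor completion asks the same for arrays with more indexes. A rank one matrix without zero entries is determined by its observed entries exactly when these form a connected bipartite graph. Tensors behave differently. Singh, Shapiro and Zhang \cite{SSZ} showed that uniqueness of a real rank one completion can be verified in polynomial time, by linear algebra over $\bbr$ and $GF(2)$. They also gave $3\times3\times3$ examples separating local, real and complex uniqueness. Criteria in terms of lattices are due to Kahle, Kubjas, Kummer and Rosen \cite{KKKR}; for recent sufficient conditions see \cite{CL,ZDN}.

Less is known about which patterns pass these tests. For $n\times\cdots\times n$ tensors of fixed order, Hamaguchi and Tanigawa \cite{HT} located the threshold for uniqueness at $(1+o(1))n\log n$ random entries, over both fields and for generic tensors of any fixed rank (cf.\ \cite{CFP} for related binary matrices). For real rank one tensors of arbitrary order $d$, Gomez-Leos and L\'opez \cite{GL} proved that $O((nd)^2\log n)$ entries suffice and conjectured the bound $O(nd\log (nd))$. Bounds of this precision do not distinguish the three notions of uniqueness.

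In this paper we determine the three probabilities up to $o(1)$. Consider an $n_1\times\cdots\times n_d$ rank one tensor without zero entries. It has $D=1+\sum_k(n_k-1)$ parameters. Observe $m=D+u$ random entries, $u\ge 0$, and put $\kappa=\exp(-\sum_k n_ke^{-m/n_k})$. We prove that, as $D\to\infty$, uniformly in $d$, in $n_1,\dots,n_d$ and in $u$,
\begin{align*}
\pr(\text{locally unique})&=\kappa+o(1),\\
\pr(\text{unique over }\bbr)&=\kappa\prod_{i>u}(1-2^{-i})+o(1),\\
\pr(\text{unique over }\bbc)&=\kappa\prod_{i>u}\zeta(i)^{-1}+o(1).
\end{align*}
Here $\zeta$ is the Riemann zeta function and $\zeta(1)^{-1}=0$. Thus for $u\to\infty$ the tests of \cite{SSZ} can be replaced, on almost all patterns, by checking that no slice is empty. For bounded $u$ the formulas tell how often the counterexamples of \cite{SSZ} occur.

The products above come from the distributions of Cohen and Lenstra \cite{CoLe}. Nguyen and Wood \cite{NW} obtained them for cokernels of $D\times(D+u)$ integer matrices with i.i.d.\ entries of density at least $D^{-1+\e}$. Their theorems cover our special case $n_1=\dots=n_d=2$. For independent entries and finitely many primes, the density was lowered to $c\log D/D$, $c>1$, in \cite{JLY}. Our matrices have dependent entries, can be so sparse that zero columns appear, and must be controlled at all primes at once. We use the swapping method of Kahn, Koml\'os and Szemer\'edi \cite{KKS}, which rests on the level set argument of Hal\'asz \cite{Hal} and was applied to cokernels by Maples \cite{Map}. As in \cite{NP,NW}, we also use that a nonzero minor has few prime divisors. We apply this fact inside the swapping argument, through a union bound of sample compression type (cf.\ \cite{LW}), so that one swap handles every prime.

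\section{Tensor completion from random observations}
\label{sec:tens}

Let $d\ge2$ and $n_1,\dots,n_d\ge2$, and put
\[
N:=n_1+\dots+n_d,\qquad D:=N-d+1,\qquad n:=\max_k n_k .
\]
Note that $N/2<D<N$. Let $\bbf$ be $\bbr$ or $\bbc$, and let $Q=a^1\circ\cdots\circ a^d$, $a^k\in\bbf^{n_k}$, be a rank one tensor with no zero entries. Given $\Omega\subset[n_1]\times\cdots\times[n_d]$, a {\em solution} is a rank one tensor over $\bbf$ which agrees with $Q$ on $\Omega$. The solution $Q$ is {\em locally unique} if it is isolated among the solutions.

A {\em slice} of mode $k$ is a pair $v=(k,i)$ with $i\in[n_k]$. Let $V$ be the set of all $N$ slices. An index $\om=(i_1,\dots,i_d)$ lies in the slices $(k,i_k)$, and we associate with it the vector $e_\om:=\sum_k e_{(k,i_k)}\in\bbz^V$. These vectors generate the lattice $L$ of integer vectors whose coordinate sums over the $d$ modes are equal. It is a direct summand of $\bbz^V$, and deleting the coordinates $(k,1)$, $k<d$, identifies it with $\bbz^D$. Consider the abelian group
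\[
G(\Omega):=L/\langle e_\om:\om\in\Omega\rangle .
\]

The rank one tensors without zeros are the arrays $\chi(e_\om)$, where $\chi:L\to\bbf^*$ is a homomorphism. Dividing by $Q$, we see that the solutions without zeros correspond bijectively to the homomorphisms $G(\Omega)\to\bbf^*$. If $G(\Omega)$ is infinite, it has a surjection $f$ onto $\bbz$, and $Q_\om s^{f(e_\om)}$, $s>0$, is a nonconstant curve of solutions. The coordinate of an unobserved slice is such a surjection. So if $G(\Omega)$ is finite, every slice is observed and no solution has a zero entry. This gives the known criteria (cf.\ \cite{KKKR,SSZ}) in the following form.

\begin{proposition}
\label{pr-group}
The solution $Q$ is locally unique if and only if $G=G(\Omega)$ is finite. In that case there are $|G|$ solutions if $\bbf=\bbc$, and $|G/2G|$ solutions if $\bbf=\bbr$.
\end{proposition}

Now let $\om_1,\om_2,\dots$ be independent uniformly distributed indexes, called {\em samples}, and put
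\[
G_m:=G(\{\om_1,\dots,\om_m\}),\qquad \Phi(t):=\sum_{k=1}^d n_ke^{-t/n_k}.
\]
Our main result is the following.

\begin{theorem}
\label{th-main}
Let $m=D+u$ with $u\ge0$, and let $\kappa=e^{-\Phi(m)}$. Fix an integer $j\ge0$ and a finite abelian group $B$. As $N\to\infty$, uniformly in $d$, $n_1,\dots,n_d$ and $u$,
\begin{align}
\pr(G_m\text{ is finite})&=\kappa+o(1),\label{m1}\\
\pr\big(G_m\text{ is finite},\ |G_m/2G_m|=2^j\big)&=
\kappa\,2^{-j(j+u)}\frac{\prod_{i>j+u}(1-2^{-i})}{\prod_{i=1}^j(1-2^{-i})}+o(1),\label{m2}\\
\pr(G_m\cong B)&=\frac{\kappa}{|B|^u|\Aut B|}\prod_{i>u}\zeta(i)^{-1}+o(1).\label{m3}
\end{align}
\end{theorem}

The formulas of the introduction correspond to $j=0$ and $B=0$. For $m<D$ the group $G_m$ is always infinite.

There is also a version for the sampling process. Let $\tau_0$ be the first time at which every slice has been observed. Let $\tau_\loc$, $\tau_\bbr$ and $\tau_\bbc$ be the first times $m$ at which $G_m$ is finite, of odd order, and trivial, respectively. These are the times at which the three kinds of uniqueness begin, and always $\max\{\tau_0,D\}\le\tau_\loc\le\tau_\bbr\le\tau_\bbc$.

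\begin{theorem}
\label{th-hit}
As $N\to\infty$, uniformly in $d$, $n_1,\dots,n_d$ and the integer $u\ge1$,
\begin{align}
\pr\big(\tau_\loc\ne\max\{\tau_0,D\}\big)&=o(1),\label{h1}\\
\pr\big(\tau_\bbc>\max\{\tau_0,D+u\}\big)&\le15\cdot2^{-u}+o(1),\label{h2}\\
\pr\big(\tau_0\ge D\text{ and }\tau_\bbc\ne\tau_0\big)&=o(1).\label{h3}
\end{align}
\end{theorem}

Sections \ref{sec:sparse}--\ref{sec:sol} prove the two theorems. We work along an arbitrary sequence of formats with $N\to\infty$, take $N$ large, and write ``whp'' for ``with probability tending to one''. Each proposition records the outcome of the argument which precedes it.

\section{Unobserved slices and sparse forms}
\label{sec:sparse}

Throughout the proof we use the notation
\[
\ell:=\lceil2\log_2N\rceil,\qquad t_0:=D-\ell,\qquad \sigma:=\max\{\tau_0,t_0\}.
\]
A {\em form} is a homomorphism $f$ from $L$ to an abelian group. It is a form {\em modulo $q$} if that group is $\bbz/q$. Since $f$ extends to $\bbz^V$, we can write
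\[
f(\om):=f(e_\om)=f_1(i_1)+\dots+f_d(i_d),
\]
where each $f_k$ is determined up to an additive constant. We say that $f$ {\em survives until $t$} if $f(\om_1)=\dots=f(\om_t)=0$. Thus $G_t=0$ if and only if no nonzero form modulo a prime survives until $t$.

The {\em mass} of a set $H\subset L$ is $\pr(e_{\om_1}\in H)$, and $\rho(f)$ denotes the mass of $\ker f$. Let $\beta_k$ be the largest fraction of $[n_k]$ on which $f_k$ is constant. We call $f$ {\em $\gamma$-sparse} if $\prod_k\beta_k\ge\gamma$.

\subsection{Observing all slices}

Give the slice $v=(k,i)$ the weight $w_v:=1/n_k$, so that $\Phi(t)=\sum_ve^{-tw_v}$. By concavity,
\begin{equation}\label{holder}
\Phi(t)\le\Phi(s)\le N^{1-s/t}\Phi(t)^{s/t},\qquad 0<s\le t.
\end{equation}

Let $t\ge N/4$ be an integer, and pass to a subsequence on which $\Phi(t)\to\lambda\in[0,\infty]$. The slices with $w_v\ge2t^{-1}\log N$ contribute at most $1/N$ to $\Phi(t)$, so whp all of them are observed by time $t$. Let $Z$ count the other slices which are unobserved at time $t$. These slices have $tw_v^2=o(1)$. Hence, for fixed $r$, any $r$ distinct ones are all unobserved with probability $(1+o(1))\prod e^{-tw_v}$, uniformly.

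If $\lambda<\infty$, each such factor satisfies $e^{-tw_v}\le w_v\Phi(t)=o(1)$. So the $r$-th factorial moment of $Z$ tends to $\lambda^r$, and $\pr(Z=0)\to e^{-\lambda}$. If $\lambda=\infty$, the cases $r=1,2$ and Chebyshev's inequality give $\pr(Z=0)\to0$. Finally, \eqref{holder} shows that $\Phi(t_0)$ has the same limit as $\Phi(D+\ell)$ whenever the latter converges in $[0,\infty]$. We obtain the following.

\begin{proposition}
\label{pr-cover}
Uniformly for integers $t\ge N/4$, we have $\pr(\tau_0\le t)=e^{-\Phi(t)}+o(1)$. Moreover, $\pr(t_0<\tau_0\le D+\ell)=o(1)$.
\end{proposition}

\subsection{Sparse forms}

We next show that sparse forms do not outlast the unobserved slices. Fix $\gamma\in(0,1)$ and $A\ge1$. Let $m_1$ be the least integer $\ge t_0$ with $\Phi(m_1)\le A$, and let $m_2:=\lceil2N\log N\rceil$. We have $\Phi(m_2)\le1/N$, and $\Phi(m_1-1)>A$ if $m_1>t_0$. So Proposition \ref{pr-cover} gives
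\begin{equation}\label{window}
\pr(m_1\le\sigma\le m_2)\ge1-e^{-A}-o(1).
\end{equation}

For $S\subset V$ put $w(S):=\sum_{v\in S}w_v$. Let $\pi_0,\pi_1,\pi_2$ be the probabilities that a sample lies in no slice of $S$, in exactly one, and in at least two. By independence of the modes,
\[
1-w(S)\le\pi_0\le e^{-w(S)},\qquad \pi_1\ge\pi_0w(S),\qquad
\pi_2\le\sum_{v,v'\in S,\ v\ne v'}w_vw_{v'} .
\]
Also, by \eqref{holder},
\begin{equation}\label{sum}
\sum_{S\subset V}e^{-\e m_1w(S)}\le e^{\Phi(\e m_1)},\qquad
\Phi(\e m_1)\le AN^{1-\e},\qquad 0<\e\le1.
\end{equation}
Call $S$ {\em light} if $\pi_0\ge\gamma$. We claim that whp every light set $S$ has two properties.
\begin{itemize}
\item[(a)] One of the first $m_1$ samples lies in no slice of $S$.
\item[(b)] Either one of the first $m_1$ samples lies in exactly one slice of $S$, or none of the first $m_2$ samples lies in two or more slices of $S$.
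\end{itemize}

A light set has $e^{-w(S)}\ge\gamma$, so by \eqref{sum} there are at most $\gamma^{-\e m_1}\exp(AN^{1-\e})$ light sets. Each violates (a) with probability at most $e^{-\gamma m_1}$. Taking a fixed $\e$ with $\e\log(1/\gamma)\le\gamma/2$ proves (a).

For (b) put $y:=N^{-\gamma/4}$. The light sets with $w(S)>y$ contribute to the failure probability at most
\[
\sum_{w(S)>y}e^{-\gamma m_1w(S)}\le\exp\big(-\gamma m_1y/2+AN^{1-\gamma/2}\big)=o(1).
\]
A set with $w(S)\le y$ violates (b) with probability at most $m_2\pi_2(1-\pi_1)^{m_1-1}\le m_2\pi_2e^{-tw(S)}$, where $t:=(1-y)(m_1-1)$. The sum over these sets is at most
\begin{equation}\label{pairs}
m_2\Big(\sum_vw_ve^{-tw_v}\Big)^2e^{\Phi(t)} .
\end{equation}
Here $\Phi(t)\le AN^{y+1/m_1}\le2A$. Splitting the sum at $w_v=2t^{-1}\log N$ gives
\[
\sum_vw_ve^{-tw_v}\le2t^{-1}\Phi(t)\log N+N^{-1}=O(N^{-1}\log N).
\]
So \eqref{pairs} is $O(N^{-1}\log^3N)$, which proves (b).

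Suppose now that (a) and (b) hold, that $m_1\le\sigma\le m_2$, and that a nonzero $\gamma$-sparse form $f$ survives until $\sigma$. Write $f(\om)=c+\sum_kf_k(i_k)$, where $0$ is a most frequent value of each $f_k$. The set $S:=\{(k,i):f_k(i)\ne0\}$ is light. By (a) we have $c=0$, so $S$ is nonempty. Since $\sigma\ge\tau_0$, one of the first $\sigma$ samples lies in a slice of $S$. By (b), one of them lies in exactly one slice of $S$. The form does not vanish on that sample, a contradiction. As $A$ in \eqref{window} is arbitrary, we have proved the following.

\begin{proposition}
\label{pr-sparse}
For fixed $\gamma>0$, whp no nonzero $\gamma$-sparse form, with values in any abelian group, survives until $\sigma$.
\end{proposition}

\subsection{Forms which vanish often}

We now relate sparsity to $\rho(f)$. For a form $f$ modulo $q$ and $\xi\in\bbz/q$ put
\[
\varphi_k(\xi):=\Big|\frac1{n_k}\sum_{i=1}^{n_k}e^{2\pi\sqrt{-1}\,\xi f_k(i)/q}\Big|,\qquad
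\varphi(\xi):=\prod_k\varphi_k(\xi).
\]
Fourier inversion gives
\begin{equation}\label{fourier}
\rho(f)\le q^{-1}\sum_\xi\varphi(\xi).
\end{equation}

Let $p$ be a prime, and let $g$ be a nonnegative combination of the functions $\xi\mapsto1-\cos(2\pi a\xi/p)$ on $\bbz/p$. Then $\sqrt g$ is subadditive by Minkowski's inequality. So for $y>0$ and an integer $r\ge1$, the $r$-fold sumset of $\{g<y/r^2\}$ lies in $\{g<y\}$. The Cauchy--Davenport theorem says that the $r$-fold sumset of a nonempty $U\subset\bbz/p$ has at least $\min\{p,\,r(|U|-1)+1\}$ elements. Hence
\begin{equation}\label{cd}
|\{g<y/r^2\}|\le1+r^{-1}|\{g<y\}|\qquad\text{if }\{g<y\}\ne\bbz/p .
\end{equation}

Suppose that $f$ is a form modulo $p$ with $\rho(f)\ge1/p+\e$. Put $b:=\sum_k(1-\beta_k)$ and $g:=\sum_k(1-\varphi_k^2)$, so that $\varphi\le e^{-g/2}$. For independent uniform $i,i'\in[n_k]$,
\begin{equation}\label{cos}
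1-\varphi_k(\xi)^2=\mathbb E\big[1-\cos\big(2\pi\xi(f_k(i)-f_k(i'))/p\big)\big].
\end{equation}
Thus the average of $g$ is $\sum_k\pr(f_k(i)\ne f_k(i'))\ge b$. If $b>0$, we can apply \eqref{cd} with $y=b$, and \eqref{fourier} yields
\[
\rho(f)\le1/p+1/r+e^{-b/(2r^2)} .
\]
With $r=\lceil2/\e\rceil$ this gives $b\le2r^2\log(2/\e)$. Conditioning on all modes but the $k$-th shows that $\beta_k\ge\rho(f)\ge\e$. Therefore $\prod_k\beta_k\ge e^{-b/\e}$, which is bounded below in terms of $\e$ alone.

Suppose instead that $f$ is a surjective form modulo an arbitrary $q\ge2$, with $\rho(f)\ge1/q+\e$. By \eqref{fourier}, some $\xi\ne0$ has $\varphi(\xi)\ge\e$. Consider the numbers $\beta_k$ of the nonzero form $\xi f$. Formula \eqref{cos}, with $q$ in place of $p$, gives
\[
(1-\cos(2\pi/q))\sum_k(1-\beta_k)\le\sum_k(1-\varphi_k(\xi)^2)\le2\log(1/\e).
\]
Since $\beta_k\ge1/q$, the product $\prod_k\beta_k$ is bounded below in terms of $\e$ and $q$. That is, we have the following.

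\begin{proposition}
\label{pr-often}
{\rm (i)} For every $\e>0$ there is $\gamma>0$ such that, for all primes $p$, every form modulo $p$ with $\rho(f)\ge1/p+\e$ is $\gamma$-sparse.

{\rm (ii)} For every $\e>0$ and $q\ge2$ there is $\gamma>0$ such that every surjective form modulo $q$ with $\rho(f)\ge1/q+\e$ has a nonzero $\gamma$-sparse multiple.
\end{proposition}

\section{Forms modulo all primes}
\label{sec:primes}

\subsection{One union bound for all primes}

Call a vector of $L$ {\em short} if its entries lie in $\{0,1,-1\}$. Given $D$ short vectors, let $\Lambda$ be the group they generate, and let $\bar\Lambda$ be the intersection of $L$ with their rational span. The {\em list} of these vectors consists of $\bar\Lambda$ and of the groups $\Lambda+pL$ for the primes $p$ dividing $[\bar\Lambda:\Lambda]$. This index divides a nonzero minor, so it is at most $D^{D/2}$ by Hadamard's inequality. Hence a list has at most $D^2$ members.

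Let $z_1,\dots,z_t$, $t\ge D$, be short vectors in the kernel of a nonzero form $f$ modulo a prime $p$. Suppose that the first $\theta\ge0$ of them are independent in $L/pL$. Extend these, using the other $z_i$, to a basis of the span of $z_1,\dots,z_t$ in $L/pL$. This basis has fewer than $D$ elements. There are two cases.

If all $z_i$ lie in the rational span of the basis, complete it arbitrarily to $D$ of the $z_i$. The basis generates a subgroup of $\bar\Lambda$ whose index is finite and prime to $p$. So $f$ vanishes on $\bar\Lambda$, which contains all $z_i$.

Otherwise complete the basis to $D$ of the $z_i$, including one outside its rational span. Then the rank of $\Lambda$ exceeds the dimension of its image in $L/pL$, so $p$ divides $[\bar\Lambda:\Lambda]$. The group $\Lambda+pL$ is on the list, contains all $z_i$, and lies in $\ker f$. This proves the following.

\begin{proposition}
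\label{pr-list}
Let short vectors $z_1,\dots,z_t$, $t\ge D$, lie in the kernel of a nonzero form $f$ modulo a prime $p$, and let $z_1,\dots,z_\theta$ be independent in $L/pL$. Then some $D$ of the $t$ vectors, including the first $\theta$, have on their list a group $H$ with $\{z_1,\dots,z_t\}\subset H\subset\ker f$.
\end{proposition}

The list depends only on the $D$ vectors, and not on $p$ or $f$. Apply the proposition with $\theta=0$ to $t\ge D$ samples. Once we fix $D$ of the samples and a group of mass at most $x$ on their list, the other samples all fall in this group with probability at most $x^{t-D}$. Therefore
\begin{equation}\label{compress}
\pr\left(\begin{array}{c}\text{a nonzero form modulo some prime,}\\
\text{with $\rho(f)\le x$, survives until $t$}\end{array}\right)\le D^2\binom tDx^{t-D}.
\end{equation}

This already settles the formats with a long mode. Suppose that $n\log N>100N$. Then $\Phi(20D)\ge nN^{-1/5}\to\infty$, so whp $\tau_0>20D$. For $t=20D$ and $x=3/4$, the bound \eqref{compress} is at most $D^2(20e(3/4)^{19})^D\le D^24^{-D}$. The forms modulo primes with $\rho(f)>3/4$ are excluded at time $\sigma=\tau_0$ by Propositions \ref{pr-often}(i) and \ref{pr-sparse}. Hence we have the following.

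\begin{proposition}
\label{pr-long}
If $n\log N>100N$, then $\Phi(20D)\to\infty$, and whp $\tau_\bbc=\tau_0>20D$.
\end{proposition}

In the rest of this section we assume the complementary condition.
\begin{itemize}
\item[(S)] The format satisfies $n\log N\le100N$.
\end{itemize}

\subsection{Forms of intermediate mass}

Fix $\eta\in(0,1]$ and put
\[
\delta:=e^{-4000}/4,\quad K:=20e/\delta,\quad\rho_0:=1/(4K),\quad
r:=\lceil24K/\eta\rceil,\quad\theta:=\lfloor\delta N/4\rfloor .
\]
Fix an integer $J\ge2$ with $(1-1/(2r^2))^{J/2-1}\le1/r$. Our aim is to exclude the forms modulo primes $p$ for which
\begin{equation}\label{middle}
\max\{N^{-4},(1+\eta)/p\}\le\rho(f)\le\rho_0 .
\end{equation}
We construct auxiliary random vectors $z_1,\dots,z_\theta$ on which every such form vanishes much more often than on the samples.

\medskip\noindent{\em Construction.}
Divide the modes into two classes, according to whether $n_k\le\sqrt N$ or $n_k>\sqrt N$. Fix a class whose total size $\sum n_k$ is at least $N/2$. We maintain a set of at most $\theta$ slices, called {\em pivots}, which is initially empty. A mode of the fixed class is {\em free} if at most $\delta n_k$ of its slices are pivots. The other modes of the class have total size at most $\theta/\delta\le N/4$, so the free modes have total size at least $N/4$. By (S) their number $h$ satisfies
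\begin{equation}\label{free}
h\ge N/(4n)\ge(\log N)/400,
\end{equation}
and $h\ge\sqrt N/4$ in the case of the first class.

To generate the next vector $z$, choose a uniformly random set of $T:=\lfloor h/(2J)\rfloor$ free modes. In each of them choose two slices $v,v'$ independently and uniformly among those which are not pivots. Let $z$ be the sum of the $T$ vectors $e_v-e_{v'}$. It is a short vector of $L$. If $z\ne0$, declare its first nonzero coordinate a pivot.

The construction is independent of the samples and involves no prime and no form. Each vector vanishes at all earlier pivots. So if $z_1,\dots,z_\theta$ are nonzero, they are independent modulo every prime. Given the previous vectors, $\pr(z=0)$ is at most $2^{-T}$ for the first class and at most $(\sqrt N/2)^{-T}$ for the second. In both cases it is at most $N^{-5}$ for large $N$.

\medskip\noindent{\em Comparison.}
Let $f$ satisfy \eqref{middle} and write $\rho=\rho(f)$. We claim that, conditionally on any values of the previous vectors,
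\begin{equation}\label{gain}
\pr\big(z\ne0,\ f(z)=0\big)\ge K\rho .
\end{equation}
For a free mode $k$ define $\tilde\varphi_k(\xi)$ like $\varphi_k(\xi)$, but averaging only over the slices which are not pivots. Then $\varphi_k\le\delta+(1-\delta)\tilde\varphi_k$. Let $M_j$ be the average of $\prod_{k\in I}\tilde\varphi_k$ over the $j$-element sets $I$ of free modes. The characteristic function $\psi$ of $f(z)$ is the average of $\prod_{k\in I}\tilde\varphi_k^2$ over the $T$-element sets. So $0\le\psi\le1$ and $M_T\le\psi^{1/2}$.

Maclaurin's inequality says that $M_j^{1/j}$ is nonincreasing in $j$. For $j\ge h/2\ge JT$ it gives $M_j\le M_T^J\le\psi^{J/2}$. Expanding the product over the free modes and using \eqref{free}, we get
\begin{equation}\label{mac}
\varphi\le\sum_{j=0}^h\binom hj(1-\delta)^j\delta^{h-j}M_j
\le(4\delta)^{h/2}+\psi^{J/2}\le N^{-5}+\psi^{J/2}.
\end{equation}

Let $\alpha:=\pr(f(z)=0)=p^{-1}\sum_\xi\psi(\xi)$. If $\alpha\ge1/2$, then $\alpha\ge2K\rho$ because $\rho\le\rho_0$. Suppose that $\alpha<1/2$ and put $g:=1-\psi$. The set $\{g<1/2\}$ has at most $2\alpha p<p$ elements. By \eqref{cd}, the set $\{g<1/(2r^2)\}$ has at most $1+2\alpha p/r$ elements. Outside it we have $\psi^{J/2}\le\psi/r$. Hence \eqref{fourier} and \eqref{mac} give
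\[
\rho\le N^{-5}+1/p+3\alpha/r .
\]
By \eqref{middle} we have $\rho-1/p\ge\eta\rho/2$ and $N^{-5}\le\eta\rho/4$. So again $\alpha\ge r\eta\rho/12\ge2K\rho$. Subtracting $\pr(z=0)\le N^{-5}\le K\rho$ proves \eqref{gain}.

\medskip\noindent{\em Swapping.}
For $N^{-4}\le x\le\rho_0$, let $\E_x$ be the event that some form modulo some prime satisfies \eqref{middle}, has $x\le\rho(f)\le2x$, and survives until $t_0$. On $\E_x$ select one such form as a function of the first $t_0$ samples. By \eqref{gain}, with conditional probability at least $(Kx)^\theta$ all of $z_1,\dots,z_\theta$ are nonzero and lie in its kernel.

When this happens, apply Proposition \ref{pr-list} to $z_1,\dots,z_\theta,e_{\om_1},\dots,e_{\om_{t_0}}$. It shows that some $s:=t_0+\theta-D=\theta-\ell$ of the samples lie in a group of mass at most $2x$ on the list of the remaining $D$ vectors. Any $s$ specified samples are independent of the remaining vectors. Therefore
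\[
\pr(\E_x)(Kx)^\theta\le D^2\binom{t_0}s(2x)^s .
\]
Since $\delta N/5\le s\le\theta$, we have $2^s\binom{t_0}s\le(10e/\delta)^\theta=(K/2)^\theta$. It follows that $\pr(\E_x)\le D^2N^{4\ell}2^{-\theta}$, which is exponentially small in $N$. Summing over $O(\log N)$ dyadic values of $x$, we arrive at the following.

\begin{proposition}
\label{pr-swap}
Assume {\rm (S)} and fix $\eta\in(0,1]$. Then whp no form modulo any prime $p$ satisfies \eqref{middle} and survives until $t_0$.
\end{proposition}

\subsection{Forms of nearly uniform mass}

The forms whose kernel has mass at most about $1/q$ can be treated by counting. Fix $C\ge1$ and put $b:=e^{-400C}$. Let $q\ge2$, and choose all values $f_k(i)$ independently and uniformly in $\bbz/q$. This makes $f$ uniform among the $q^D$ forms modulo $q$.

Hoeffding's inequality, applied to real and imaginary parts, gives $\pr(\varphi_k(1)\ge b)\le4e^{-n_kb^2/4}$. This is at most $e^{-n_kb^2/8}$ when $n_k\ge n_*:=12/b^2$. For every $k$ we also have $\mathbb E\varphi_k(1)^2=1/n_k\le1/2$, whence $\pr(\varphi_k(1)\ge\sqrt3/2)\le2/3$. Call mode $k$ {\em biased} if $\varphi_k(1)\ge b$ in the case $n_k\ge n_*$, and if $\varphi_k(1)\ge\sqrt3/2$ in the case $n_k<n_*$. The modes are biased independently, with probabilities at most $e^{-cn_k}$, where $c\in(0,1)$ depends only on $C$.

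Suppose that $\varphi(1)\ge N^{-C}$. Then at most $(\log N)/400$ modes with $n_k\ge n_*$ are unbiased, and by (S) their total size is at most $N/4$. The number and the total size of the other unbiased modes are $O(\log N)$. So the biased modes have total size at least $N/2$, and there are $N^{O(\log N)}$ possibilities for the set of biased modes. Thus at most $q^DN^{O(\log N)}e^{-cN/2}$ forms modulo $q$ have $\varphi(1)\ge N^{-C}$.

Put $\eta:=c/4$. The expected number of these forms which have $\rho(f)\le(1+\eta)/q$ and survive until $t_0$ is at most $q^\ell N^{O(\log N)}e^{-cN/4}$. The sum over $q\le2N^4$ tends to zero, which gives the following.

\begin{proposition}
\label{pr-count}
Assume {\rm (S)}. For every $C\ge1$ there is $\eta\in(0,1]$ with the following property. Whp, for all $2\le q\le2N^4$, every form modulo $q$ which survives until $t_0$ and has $\rho(f)\le(1+\eta)/q$ satisfies $\varphi(1)<N^{-C}$.
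\end{proposition}

\section{Rank one solutions over real and complex numbers}
\label{sec:sol}

By passing to subsequences, we may assume that (S) holds for all formats of the sequence or for none.

\subsection{Proof of Theorem \ref{th-hit}}

If (S) fails, the theorem follows from Proposition \ref{pr-long}. Assume (S). We first show that whp every nonzero form modulo a prime $p$ which survives until $\sigma$ satisfies
\begin{equation}\label{dich}
\rho(f)\le\max\{N^{-4},(1+1/N)/p\}.
\end{equation}
Take $\eta$ from Proposition \ref{pr-count} with $C=6$, and suppose that $\rho(f)>N^{-4}$. If $\rho(f)\ge(1+\eta)/p$, then $\rho(f)>\rho_0$ by Proposition \ref{pr-swap}, and so $\rho(f)-1/p\ge\eta\rho_0/2$. This is excluded by Propositions \ref{pr-often}(i) and \ref{pr-sparse}. Hence $\rho(f)<(1+\eta)/p$, and in particular $p<2N^4$. Proposition \ref{pr-count}, applied to the nonzero multiples of $f$, gives $\varphi(\xi)<N^{-6}$ for all $\xi\ne0$. Then $\rho(f)\le1/p+N^{-6}\le(1+1/N)/p$, as claimed.

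Suppose that \eqref{dich} holds and that $G_t$ is infinite at $t=\max\{\tau_0,D\}$. Then a surjective form $f:L\to\bbz$ survives until $t$. Reducing it modulo a prime $p>2N^4$, we see that $\rho(f)\le N^{-4}$. The kernel of $f$ has rank $D-1$. So one of $e_{\om_1},\dots,e_{\om_D}$ lies in the rational span of the others, and this span has mass at most $N^{-4}$. The probability of that is at most $DN^{-4}$, which proves \eqref{h1}.

Now let $1\le u\le N$, and let $y\ge1$ be an integer. By \eqref{compress}, the probability that a form modulo some prime with $\rho(f)\le N^{-4}$ survives until $D+1$ is at most $D^2(D+1)N^{-4}=o(1)$. Up to scalar multiples, there are fewer than $p^D/(p-1)$ nonzero forms modulo $p$. Each one with $\rho(f)\le(1+1/N)/p$ survives until $D+u$ with probability at most $e^2p^{-D-u}$. Moreover,
\[
\sum_{p>y}\frac{e^2}{p^u(p-1)}\le e^22^{1-u}\sum_{i>y}\frac1{i(i-1)}\le\frac{15\cdot2^{-u}}y .
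\]
Together with \eqref{dich} this gives
\begin{equation}\label{large}
\pr\left(\begin{array}{c}\text{a nonzero form modulo some prime $p>y$}\\
\text{survives until $\max\{\tau_0,D+u\}$}\end{array}\right)\le\frac{15\cdot2^{-u}}y+o(1),
\end{equation}
where $o(1)$ does not depend on $u$ or $y$. The case $y=1$ is \eqref{h2} for $u\le N$, and larger $u$ follow by monotonicity. Finally, \eqref{h3} follows from \eqref{h2} with $u=\ell$ and the last assertion of Proposition \ref{pr-cover}. \hfill$\square$

\subsection{A fixed modulus}

Assume (S), and fix $q\ge2$ and $u\ge0$. Put $C:=2\log_2q+2$, so that $q^\ell N^{-C}\le qN^{-2}$, and take $\eta$ from Proposition \ref{pr-count}. Let $\E$ be the event that $\tau_0\le t_0$ and that every nonzero form modulo $q$ surviving until $t_0$ has $\varphi(1)<N^{-C}$. This event depends only on the first $t_0$ samples.

A nonzero form modulo $q$ can be viewed as a surjective form modulo a divisor $q'\ge2$ of $q$, with the same kernel and the same value $\varphi(1)$. If $\rho(f)\le(1+\eta)/q'$, Proposition \ref{pr-count} applies. Otherwise $f$ has a nonzero sparse multiple by Proposition \ref{pr-often}(ii), and Proposition \ref{pr-sparse} applies, because $\sigma=t_0$ when $\tau_0\le t_0$. Hence $\pr(\E)=\pr(\tau_0\le t_0)-o(1)$.

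Put $W:=G_{t_0}/qG_{t_0}$. On $\E$, the image of a new sample in $W$ has all nontrivial Fourier coefficients of modulus less than $N^{-C}$. So its image in any quotient $W'$ of $W$ takes each value with probability within $N^{-C}$ of $1/|W'|$.

Let $p$ be a prime dividing $q$, and put $H_t:=\langle e_{\om_1},\dots,e_{\om_t}\rangle+pL$. The group $L/H_{t_0}$ is a quotient of $W$ with at least $p^\ell\ge N^2$ elements. So on $\E$ the mass of $H_{t_0}$ is at most $2N^{-2}$. If in addition $e_{\om_1},\dots,e_{\om_{t_0}}$ are dependent modulo $p$, then for some $t<t_0$ the group $H_t$ has mass at most $2N^{-2}$ and contains $e_{\om_{t+1}}$. The latter event has probability at most $2/N$.

Thus, after removing from $\E$ an event of probability $o(1)$ determined by the first $t_0$ samples, these samples are independent modulo each prime dividing $q$. Then $W\cong(\bbz/q)^\ell$. Conditionally on the first $t_0$ samples, the next $\ell+u$ have independent images in $W$, each within total variation distance $qN^{-2}$ of the uniform law. We obtain the following.

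\begin{proposition}
\label{pr-fixed}
Assume {\rm (S)} and fix $q\ge2$, $u\ge0$. Let $R$ be the quotient of $(\bbz/q)^\ell$ by $\ell+u$ independent uniform elements. Then for every finite abelian group $B$,
\[
\pr\big(\tau_0\le t_0,\ G_{D+u}/qG_{D+u}\cong B\big)=\pr(\tau_0\le t_0)\,\pr(R\cong B)+o(1).
\]
\end{proposition}

\subsection{Proof of Theorem \ref{th-main}}

Formula \eqref{m1} follows from \eqref{h1} and Proposition \ref{pr-cover}. For the other two formulas we may assume that $u\to\infty$ or that $u$ is constant.

If $u\to\infty$, then by \eqref{h2} whp $G_m$ is either trivial or infinite. The coefficients of $\kappa$ in \eqref{m2} and \eqref{m3} tend to $1$ for $j=0$ and $B=0$, and to $0$ otherwise. So both formulas follow from \eqref{m1}. If $u$ is constant and (S) fails, then $\kappa\to0$ by Proposition \ref{pr-long}, and they again follow from \eqref{m1}.

It remains to treat constant $u$ under (S). By \eqref{h1} and Proposition \ref{pr-cover}, the events $\{G_m\text{ is finite}\}$ and $\{\tau_0\le t_0\}$ differ by an event of probability $o(1)$, and each has probability $\kappa+o(1)$. So we can use Proposition \ref{pr-fixed}. The law of $R$ is classical (cf.\ \cite{FW}), and we recall the computation.

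Let $q=2$. As $\ell\to\infty$, the number of subspaces of codimension $j$ in $(\bbz/2)^\ell$ is asymptotic to $2^{j(\ell-j)}/\prod_{i=1}^j(1-2^{-i})$. A given one is the span of the $\ell+u$ random vectors with probability $2^{-j(\ell+u)}\prod_{i=j+u+1}^{\ell+u}(1-2^{-i})$. Multiplying proves \eqref{m2}.

Next take an integer $y\ge\max\{2,|B|\}$ and let $q:=|B|\prod_{p\le y}p$. Then $R$ is distributed as $\prod_{p\le y}R_p/qR_p$, where the $R_p$ are independent quotients of $\bbz_p^\ell$ by $\ell+u$ Haar random vectors, and $\bbz_p$ denotes the $p$-adic integers. Let $B_p$ be the $p$-part of $B$. The power of $p$ in $q$ exceeds $|B_p|$, so $R_p/qR_p\cong B_p$ if and only if $R_p\cong B_p$.

There are $(1+o(1))|B_p|^\ell/|\Aut B_p|$ submodules of $\bbz_p^\ell$ with quotient isomorphic to $B_p$. Each is free of rank $\ell$, so it is the span of the random vectors with probability $|B_p|^{-\ell-u}\prod_{i=u+1}^{\ell+u}(1-p^{-i})$. Therefore
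\begin{equation}\label{partial}
\pr\big(G_m\text{ is finite},\ G_m/qG_m\cong B\big)
=\frac\kappa{|B|^u|\Aut B|}\prod_{p\le y}\prod_{i>u}(1-p^{-i})+o(1).
\end{equation}

The event in \eqref{partial} contains $\{G_m\cong B\}$. If $u=0$, the double product tends to zero as $y\to\infty$, which proves \eqref{m3}. Let $u\ge1$. If the event in \eqref{partial} occurs and $G_m\not\cong B$, then $|G_m|$ has a prime divisor $p>y$, and $\tau_0\le m$. By \eqref{large} this has probability at most $15/y+o(1)$. Letting $N\to\infty$ and then $y\to\infty$ proves \eqref{m3}. \hfill$\square$

\section{Examples}
\label{sec:ex}

\paragraph{Verification in linear time.}
Consider the test which accepts when $m\ge D$ and every slice is observed. It takes $O(md+N)$ operations, and its rejections are always correct. By Theorem \ref{th-hit}, it decides local uniqueness correctly whp for every $m$. If $m-D\to\infty$, it also decides global uniqueness over $\bbr$ and over $\bbc$ correctly whp. By Theorem \ref{th-main}, the condition $m-D\to\infty$ cannot be dropped. Table \ref{tab} lists the limiting probabilities inside the window.

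\begin{table}[!h]
\centering
\caption{Limiting probabilities for $m=D+u$ when $\Phi(D)\to0$}
\label{tab}
\medskip
\begin{tabular}{l|cccccc}
$u$&0&1&2&3&4&5\\ \hline
locally unique&1&1&1&1&1&1\\
unique over $\bbr$&0.289&0.578&0.770&0.880&0.939&0.969\\
unique over $\bbc$&0&0.436&0.717&0.862&0.933&0.967
\end{tabular}
\end{table}

\paragraph{Cubical tensors.}
Let $n_1=\dots=n_d=n$, so that $\Phi(D)=nd\,e^{-d+(d-1)/n}$. Suppose that $nd\to\infty$ and
\[
d-\log n-\log\log n\to c\in[-\infty,\infty].
\]
Then $\Phi(D)\to e^{-c}$. By \eqref{h3}, the three hitting times coincide on $\{\tau_0\ge D\}$, up to probability $o(1)$. On the complement, \eqref{h1} and \eqref{m3} give $\tau_\loc=D<\tau_\bbc$, again up to probability $o(1)$. Hence
\[
\pr(\tau_\loc=\tau_\bbr=\tau_\bbc)\to1-\exp(-e^{-c}).
\]
So the notions of uniqueness separate when the order passes $\log n+\log\log n$. For any order, \eqref{h2} shows that $\max\{D+u,\lceil n\log(nd)+an\rceil\}$ samples give uniqueness over both fields with probability at least $1-15\cdot2^{-u}-e^{-a}-o(1)$. In particular the bound conjectured in \cite{GL} holds.

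\paragraph{Real data with only complex solutions.}
Let $m=D$ and $\Phi(D)\to0$. Whp the vectors $e_{\om_1},\dots,e_{\om_D}$ are then linearly independent. Since $\bbc^*$ is divisible, any nonzero values at these positions have a complex rank one completion. For real values, existence of a real completion depends only on the signs, and a fraction $1/|G_D/2G_D|$ of the sign patterns admit one. Summing \eqref{m2} with weights $2^{-j}$, we find that for independent fair signs a real completion exists with limiting probability $0.610\ldots$. So the situation of the last counterexample in \cite{SSZ} occurs in about $39\%$ of these instances.

\section{Concluding remarks}
\label{sec:conc}

We sampled with replacement. If $m^2=o(n_1\cdots n_d)$, then whp no index is repeated, so Theorem \ref{th-main} also gives the proportions among all patterns of exactly $m$ entries. For matrices, and more generally for bounded order, condition (S) fails and Proposition \ref{pr-long} shows that whp the completion becomes unique over both fields as soon as the last slice is observed.

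Our results concern typical patterns and exact observations. They do not improve the worst case cost of the test in \cite{SSZ}. We have not optimized the constants, and the proof gives no useful rate for the $o(1)$ terms.

\end{document}
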